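# A Change-of-Variables Proof of the Small-Sample Estimation Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the bounds of Gratton and Titley-Peloquin for the Gaussian estimator of the matrix Frobenius norm, with the same constants. One linear substitution in the Gaussian integral controls both overestimation and underestimation. No moment generating function is computed, no series is summed, and no parameter is optimized. The substitution also shows that the sum of the two exponential tail bounds can be replaced by their maximum.

**Key words.** small-sample estimation, Frobenius norm, stable rank, Gaussian measure

## 1. Introduction

When a matrix $B\in\mathbb R^{m\times n}$ is accessible only through products with vectors, its Frobenius norm can be estimated by applying it to a few random vectors. Gudmundsson, Kenney, and Laub [8] developed this approach for tasks such as condition estimation, where the correct order of magnitude is enough. Related relative error bounds appear in [1, 12], and a recent account is given in [6, section 8.5.2].

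For Gaussian vectors, Gratton and Titley-Peloquin [7] bounded the probability of missing $\|B\|_F$ by a factor $\tau$ or more in terms of $\tau$, the number of samples, and the stable rank of $B$. Their main result is [7, Theorem 3.4], which builds on [7, Theorem 3.1].

We prove both theorems from the formula for the Gaussian density. The idea is to exhibit a linear map that multiplies the probability of a failure event by a large factor. The image has probability at most $1$, so the event itself must be unlikely. The complete proof is in sections 3.1 and 3.2. Section 3.3 draws a stronger conclusion from the same map.

## 2. The Gaussian estimator

We begin with the notation and then review the known proofs.

**Definition 2.1.** *Let $B\in\mathbb R^{m\times n}$ be nonzero, let $k\ge1$, and let $Z\in\mathbb R^{n\times k}$ have independent standard normal entries. The Gaussian estimator of $\|B\|_F$ and the stable rank of $B$ are*

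$$
\psi_k(B)=\frac{\|BZ\|_F}{\sqrt k},\qquad \rho=\frac{\|B\|_F^2}{\|B\|_2^2}.
$$

The density of $Z$ is

$$
\varphi(Z)=(2\pi)^{-nk/2}\exp\left(-\tfrac12\|Z\|_F^2\right).
$$

We regard events as subsets of $\mathbb R^{n\times k}$. The failure events are

$$
E_t=\begin{cases}\{\psi_k(B)\ge t\|B\|_F\}, & t>1,\\[2pt] \{\psi_k(B)\le t\|B\|_F\}, & 0<t<1.\end{cases}
$$

For symmetric matrices, $M\preceq N$ means that $N-M$ is positive semidefinite.

The proof in [7] writes $k\psi_k^2(B)$ as a weighted sum of independent chi-squared variables and applies Markov's inequality to its moment generating function (MGF). The logarithm of the MGF is expanded in a double series. For each tail separately, the remainder is then estimated and a free parameter is optimized.

The shortest published alternative known to us goes through the inequalities of Laurent and Massart [10, Lemma 1]. Their proof, like the later versions in [4, Lemma 4] and [13, Theorem C.4], also diagonalizes the quadratic form, computes its MGF, bounds the logarithm separately for the two signs of the parameter, and optimizes. The Gaussian concentration theorem gives the overestimation bound at once, but that theorem then carries the work, and the other tail needs its own argument. Hallman [9] obtains sharper comparisons with gamma distributions by a longer majorization argument, valid beyond thresholds that are not explicit. None of these results is used below.

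Our argument has three classical antecedents. Comparing a Gaussian with a scalar dilate of itself is a familiar way to bound the mass outside a ball; see [2, 3]. Bounding an exponential by its chord to handle weights in $[0,1]$ is the standard step in weighted Chernoff bounds [11]. Finally, when all nonzero singular values are equal, (3.1) below is the usual chi-squared Chernoff bound; see, e.g., [5]. Chernoff's method combined with the chord inequality also yields (3.1) in general, so we do not claim that inequality as new. Our contribution is its direct derivation by a matrix dilation, together with the refinement in section 3.3.

## 3. Convergence bounds

### 3.1. Exponential bounds

Define

$$
h(t)=t\,e^{(1-t^2)/2},\qquad t>0.
$$

The following theorem contains [7, Theorem 3.1].

**Theorem 3.1.** *In the notation of section 2, for every positive $t\ne1$,*

$$
\operatorname{Prob}(E_t)\le h(t)^{k\rho}. \tag{3.1}
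$$

*In particular, for every $\tau>1$,*

$$
\operatorname{Prob}\{\psi_k(B)\ge\tau\|B\|_F\}\le\exp\left(-\frac{k\rho}{2}(\tau-1)^2\right), \tag{3.2}
$$

$$
\operatorname{Prob}\left\{\psi_k(B)\le\frac{\|B\|_F}{\tau}\right\}\le\exp\left(-\frac{k\rho}{4}\frac{(\tau^2-1)^2}{\tau^4}\right). \tag{3.3}
$$

*Proof.* Scale $B$ so that $\|B\|_2=1$. The eigenvalues of $A=B^TB$ then lie in $[0,1]$ and sum to $\rho=\|B\|_F^2$. Let

$$
T=t^{-A}
$$

be the matrix obtained from $A$ by replacing each eigenvalue $a$ with $t^{-a}$.

By convexity, $t^{-2a}\le1+(t^{-2}-1)a$ for $0\le a\le1$, so $T^2\preceq I+(t^{-2}-1)A$. Hence, for $Z\in E_t$,

$$
\|TZ\|_F^2-\|Z\|_F^2\le(t^{-2}-1)\|BZ\|_F^2\le(1-t^2)k\rho. \tag{3.4}
$$

The last step holds for both tails because $t^{-2}-1$ and $\|BZ\|_F^2-t^2k\rho$ have opposite signs on $E_t$. The substitution $W=TZ$ has Jacobian $(\det T)^k=t^{-k\rho}$, so (3.4) gives

$$
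1\ge\int_{TE_t}\varphi(W)\,\mathrm dW
=t^{-k\rho}\int_{E_t}\varphi(TZ)\,\mathrm dZ
\ge\frac{\operatorname{Prob}(E_t)}{h(t)^{k\rho}}. \tag{3.5}
$$

This is (3.1). To get (3.2), take $t=\tau$ and use $\ln t\le t-1$, which gives $2\ln h(t)\le-(t-1)^2$. To get (3.3), take $t=1/\tau$ and put $y=1-\tau^{-2}$, so that

$$
2\ln h(t)=y+\ln(1-y)=-\int_0^y\frac{u}{1-u}\,\mathrm du\le-\frac{y^2}{2}.\qquad∎
$$

The map $t^{-A}$ is chosen because its determinant depends on $A$ only through the trace. The stable rank therefore enters exactly, as a Jacobian. This one substitution replaces the chi-squared decomposition, the evaluation of the MGF, the two applications of Markov's inequality, and the two optimizations.

### 3.2. The combined bound

We can now state the main result of [7]. Let

$$
\mathcal P(\alpha)=\frac1{\Gamma(k/2)}\int_0^{\alpha/2}u^{k/2-1}e^{-u}\,\mathrm du
$$

be the distribution function of a chi-squared variable with $k$ degrees of freedom. The remaining step is to keep only the largest singular value, as is also done in [7].

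**Theorem 3.2** ([7, Theorem 3.4]). *For every $\tau>1$,*

$$
\operatorname{Prob}\left\{\frac{\|B\|_F}{\tau}<\psi_k(B)<\tau\|B\|_F\right\}
\ge1-\exp\left(-\frac{k\rho}{2}(\tau-1)^2\right)-\omega(B,k,\tau), \tag{3.6}
$$

*where*

$$
\omega(B,k,\tau)=\min\left\{\exp\left(-\frac{k\rho}{4}\frac{(\tau^2-1)^2}{\tau^4}\right),\ \mathcal P\left(\frac{k\rho}{\tau^2}\right)\right\}.
$$

*Proof.* Again let $\|B\|_2=1$, and let $v$ be a unit eigenvector of $A=B^TB$ for the eigenvalue $1$. Since $vv^T\preceq A$, we have $\|Z^Tv\|_2^2\le\|BZ\|_F^2$. The vector $Z^Tv$ is standard normal in $\mathbb R^k$, so

$$
\operatorname{Prob}(E_{1/\tau})\le\operatorname{Prob}\left\{\|Z^Tv\|_2^2\le\frac{k\rho}{\tau^2}\right\}=\mathcal P\left(\frac{k\rho}{\tau^2}\right).
$$

Together with (3.3), this gives $\operatorname{Prob}(E_{1/\tau})\le\omega(B,k,\tau)$. The event in (3.6) is the complement of $E_\tau\cup E_{1/\tau}$, so (3.2) finishes the proof. ∎

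The hypothesis $k\le n$ made in [7] was not needed.

### 3.3. One-term bounds

In (3.5) we bounded the probability of the image by $1$. The images of the two failure events are essentially disjoint, so their probabilities together are at most $1$. This removes the need for a union bound.

**Corollary 3.3.** *For $0<s<1<t$,*

$$
\operatorname{Prob}\{s\|B\|_F<\psi_k(B)<t\|B\|_F\}\ge1-\max\{h(s),h(t)\}^{k\rho}. \tag{3.7}
$$

*In particular, for $\tau>1$ and $\epsilon\in(0,1)$,*

$$
\operatorname{Prob}\left\{\frac{\|B\|_F}{\tau}<\psi_k(B)<\tau\|B\|_F\right\}\ge1-h(1/\tau)^{k\rho}\ge1-\left(\frac{\sqrt e}{\tau}\right)^{k\rho}, \tag{3.8}
$$

$$
\operatorname{Prob}\left\{\big|\psi_k(B)-\|B\|_F\big|<\epsilon\|B\|_F\right\}\ge1-\exp\left(-\frac{k\rho}{2}\epsilon^2\right). \tag{3.9}
$$

*Proof.* Keep the normalization $\|B\|_2=1$. For $a\in[0,1]$ we have $at^{-2a}\ge at^{-2}$ and $as^{-2a}\le as^{-2}$. Thus, for every $Z$,

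$$
\|Bt^{-A}Z\|_F\ge\frac{\|BZ\|_F}{t},\qquad \|Bs^{-A}Z\|_F\le\frac{\|BZ\|_F}{s}.
$$

It follows that $\|BW\|_F^2\ge k\rho$ on $t^{-A}E_t$ and $\|BW\|_F^2\le k\rho$ on $s^{-A}E_s$. These two sets meet only within the null set $\{\|BW\|_F^2=k\rho\}$. Adding the lower bounds on their probabilities from (3.5), we obtain

$$
\frac{\operatorname{Prob}(E_s)}{h(s)^{k\rho}}+\frac{\operatorname{Prob}(E_t)}{h(t)^{k\rho}}\le1,
$$

which implies (3.7).

For (3.8), take $s=1/\tau$ and $t=\tau$. With $u=2\ln\tau>0$, we have $\ln h(\tau)-\ln h(1/\tau)=u-\sinh u\le0$, and clearly $h(1/\tau)\le\sqrt e/\tau$. For (3.9), take $s=1-\epsilon$ and $t=1+\epsilon$, and recall that $\ln x\le x-1$ gives $2\ln h(x)\le-(x-1)^2$ for all $x>0$. ∎

By (3.9), relative accuracy $\epsilon$ is achieved with probability at least $1-\delta$ whenever

$$
k\ge2\rho^{-1}\epsilon^{-2}\ln(1/\delta).
$$

The corresponding statement in [7, Corollary 3.3] has $\ln(2/\delta)$ and assumes $\epsilon<\frac12$.

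## 4. Numerical examples

Table 4.1 compares (3.6) with the first bound in (3.8) for $k=3$. The entries are values of the formulas, rounded to four decimals, and involve no simulation. For $\rho=1$ the chi-squared term is exact and (3.6) is the better of the two. For $\rho=4$ the one-term bound is considerably sharper.

**Table 4.1.** *Lower bounds on the probability of estimating $\|B\|_F$ within a factor $\tau$ from three samples.*

| $\tau$ | $\rho=1$, (3.6) | $\rho=1$, (3.8) | $\rho=4$, (3.6) | $\rho=4$, (3.8) |
|---|---|---|---|---|
| 2 | 0.6383 | 0.6150 | 0.8125 | 0.9780 |
| 3 | 0.9512 | 0.8595 | 0.9066 | 0.9996 |
| 10 | 0.9986 | 0.9956 | 0.9893 | 1.0000 |

## 5. Conclusion

Both exponential bounds of [7] follow from the substitution $W=t^{-A}Z$. Its Jacobian supplies the stable rank, and one convexity inequality controls its effect on the Gaussian density. Keeping a single singular direction then gives the combined bound of [7] at full strength. Because the substitution sends the two failure events to opposite sides of the level set $\psi_k(B)=\|B\|_F$, it also gives two-sided bounds with a single exponential term.
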